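# Online Learning Model Predictive Control with Smooth Gaussian Process Models: Regional Input-to-state Stability with Respect to the Noise from Finitely Many Stored Data Points

Claude

*Autonomous unpublished manuscript*

## Summary

Predictive controllers with online Gaussian process models are commonly shown to be stable with respect to their own prediction error. Such a guarantee leaves open whether this error ever becomes small. We present an output feedback scheme that stores at most a fixed number of data points and is input-to-state stable with respect to the noise alone. No excitation, noise bound in the controller, or stabilizable linearization is required.

We assume a known equilibrium, a known bound on the kernel norm of the model error, a terminal cost that is a local control Lyapunov function of the process, and exact optimization. The costs must satisfy a Lipschitz condition and a power-law lower bound. These determine an order $p\ge1$, which the smoothness of the kernel must exceed. The result holds near the reference for small noise and any bound on the model error, on cost sublevel sets for small prediction errors, and on invariant operating regions for sufficiently long horizons. For quadratic costs, the decay is exponential and the noise gain is linear. Matérn kernels of smoothness $\nu>p$ are covered. For every $\nu<p$, we construct a design of order $p$ for which no deterministic controller achieves a uniform stability estimate.

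## 1 Introduction

Model predictive control (MPC) handles nonlinear dynamics and constraints by optimizing over predicted trajectories. Its closed-loop properties therefore depend on the quality of the prediction model. Gaussian processes (GPs) [1] provide such models from input-output data and can be refined during operation. Since their computational cost grows with the training data set, online implementations keep only a limited number of points [2].

Maiworm, Limon, and Findeisen [3] combine such a model with output feedback MPC. Their main result, Theorem 2 of [3], states input-to-state stability (ISS) with respect to the prediction error, provided that this error is sufficiently small. A data point is accepted only if it does not raise the optimal cost. As they observe, this test can discard useful information. In Section 5 it discards every point, and a noise-free process is never stabilized.

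Several later works address the remaining model error. For a fixed model, exact stabilization is possible if the error is a sufficiently small multiple of the distance to the reference [4, 5]. Bold et al [6] prove this for input-output models on an invariant region and obtain the required accuracy from dense offline data.

For models that change online, Dubied et al [7] guarantee constraint satisfaction with high probability and convergence of the nominal state. Liu et al [8] use a kernel dictionary of fixed size and prove practical stability under an assumed bound on the online prediction error. Köhler [9] bounds the cumulative tracking error for linearly parametrized systems. That bound has an additive term in the initial parameter error, and large uncertainty is admitted for open-loop stable systems. It also covers unknown steady states and noisy state measurements, which we do not consider.

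Stronger stability properties are known for particular system classes. Umlauft and Hirche [10] stabilize continuous-time feedback linearizable systems with event-triggered GP updates from noise-free data. Karafyllis and Krstic [11] obtain $\mathcal{KL}$ estimates for undisturbed parametric systems by updating the model when regulation fails. Miller [12] proves exponential stability with a bounded noise gain for adaptive control of linear systems, and Shahab and Miller [13] treat a parametric nonlinear class. To our knowledge, ISS with respect to the noise alone has not been established for MPC with a nonparametric model, a finite data set, and a large initial model error.

The contributions of this work, under Assumptions 1 and 2 below, are:

- An update rule with finite memory that yields constraint satisfaction and ISS with respect to the *smaller* of noise and prediction error at each step (Theorem 1). The result covers the small-error situation of [3] and two situations with arbitrarily large initial model error. Only the process has to satisfy the terminal condition. The models learned online do not.
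- Exponential ISS with linear gain for quadratic costs. Here the terminal cost can be omitted if the process is exponentially stabilizable and the horizon is long enough (Corollary 1).
- A converse showing that the required Matérn smoothness $\nu>p$ cannot be lowered, apart from the undecided case $\nu=p$ (Theorem 2).

Our regularity assumptions are stronger than the uniform continuity used in [3]. Theorem 2 shows that uniform continuity does not suffice for the stronger conclusion.

We borrow several ideas. The regulation-based trigger follows [11], and the auxiliary input that selects a prediction within a confidence band is due to Curi et al [14]. Normalizing the data and separating steps with small and large relative noise follow [12]. Informative sequences are a scale-dependent form of the eluder sequences of Russo and Van Roy [15], and determinant arguments for counting them are standard [16]. The main new step is a count that stays bounded as the required accuracy tends to zero (Lemma 2), together with its use to prove convergence with a fixed memory.

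Section 2 states the problem, and Section 3 collects the properties of the GP. Section 4 presents the controller and the stability results. Section 5 gives two examples, and Section 6 concludes.

*Notation.* The Euclidean norm is $\|\cdot\|$. A $\mathcal K$-function is continuous, strictly increasing, and zero at zero. A $\mathcal{KL}$-function $\beta(r,n)$ is of class $\mathcal K$ in $r$ and decreases to zero in $n$. We write $\Gamma^n$ for the $n$-fold composition of $\Gamma$. A maximum over an empty set is zero.

## 2 Problem Formulation

We consider the nonlinear autoregressive process with exogenous input

$$y_{k+1}=f(w_k)+\epsilon_k,\qquad w_k=(x_k,u_k),\qquad x_k=[y_k\ \cdots\ y_{k-m_y}\ \ u_{k-1}\ \cdots\ u_{k-m_u}]^{\mathsf T},\tag{1}$$

with scalar input and output. In state form,

$$x_{k+1}=Sw_k+\mathbf d\,y_{k+1},$$

where $S$ is a shift matrix with $\|S\|\le1$ and $\mathbf d$ is the first unit vector. The reference is a known equilibrium, which we move to the origin.

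The constraints are $u_k\in\mathcal U$ and $x_k\in\mathcal X$. Both sets are compact, $0\in\mathcal U$, and $0\in\operatorname{int}\mathcal X$. Let $\mathcal W=\mathcal X\times\mathcal U$, and let $R\ge1$ bound $\|w\|$ on $\mathcal W$.

The function $f$ is unknown, and no statistical assumption is made on $\epsilon_k$. The objective is an estimate of $\|x_k\|$ in terms of the initial state and the noise, without an additive term for the model error.

## 3 Gaussian Processes

We first state the required properties of the prior and the posterior. Afterwards, we bound the number of points at which the posterior can be too uncertain.

### 3.1 Basics

Let $m$ be the prior mean, which may be a model trained offline. Let $\mathsf k$ be the covariance function, $\mathcal H$ its reproducing kernel Hilbert space, and $\phi(w)=\mathsf k(w,\cdot)$. Thus $h(w)=\langle h,\phi(w)\rangle$ for $h\in\mathcal H$.

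**Assumption 1 (Prior).** The maps $m$ and $\phi$ are locally Lipschitz and vanish at the origin. There are $q>1$, $C_\phi>0$, and a finite-dimensional subspace $E\subseteq\mathcal H$ such that

$$\operatorname{dist}(\phi(w),E)\le C_\phi\|w\|^q\qquad\text{for }\|w\|\le1 .$$

**Proposition 1 (Common kernels).** *Let $\mathsf k_0\ne0$ be a continuous stationary kernel whose spectral measure has a finite moment of order $2q>2$. Then the kernel conditioned on the equilibrium,*

$$\mathsf k(w,w')=\mathsf k_0(w,w')-\mathsf k_0(w,0)\,\mathsf k_0(0,w')/\mathsf k_0(0,0),\tag{2}$$

*satisfies the conditions on $\phi$. This includes the squared exponential kernel for every $q>1$ and the Matérn kernel of smoothness $\nu$ for $1<q<\nu$.*

*Proof.* The functions $\omega\mapsto e^{\mathrm i\omega^{\mathsf T}w}$ are features for $\mathsf k_0$ in the $L^2$ space of the spectral measure, regarded as a real Hilbert space. They are Lipschitz in $w$. Since

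$$\Big|e^{\mathrm it}-\sum_{0\le j<q}(\mathrm it)^j/j!\Big|\le2|t|^q,$$

they lie within $O(\|w\|^q)$ of the polynomials in $\omega$ of degree less than $q$. Projecting onto the orthogonal complement of the feature at $w=0$ gives features for (2). Their closed span is isometric to $\mathcal H$, and we project the polynomials onto this span. Projections do not increase distances, which proves the first claim.

The two spectral densities are, respectively, Gaussian and proportional to $(\text{const}+\|\omega\|^2)^{-\nu-n_w/2}$, where $n_w=\dim w$ [1, Ch. 4]. This gives the stated ranges. ∎

To a data point with regressor $w\ne0$ we assign the standard deviation

$$\tau(w)=\sigma_{\rm n}\|w\|^q.\tag{3}$$

Here $\sigma_{\rm n}>0$ is an arbitrary design constant, unrelated to the actual noise level.

For a data set $\mathcal D=((w_i,z_i))_{i=1}^n$, put $\tilde z_i=z_i-m(w_i)$, $\mathbf k(w)=[\mathsf k(w_i,w)]_i$, and $\mathbf K=[\mathsf k(w_i,w_j)]+\operatorname{diag}(\tau(w_i)^2)$. The posterior mean, posterior variance, and data misfit are

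$$m_+(w|\mathcal D)=m(w)+\mathbf k(w)^{\mathsf T}\mathbf K^{-1}\tilde z,\qquad \sigma_+^2(w|\mathcal D)=\mathsf k(w,w)-\mathbf k(w)^{\mathsf T}\mathbf K^{-1}\mathbf k(w),\qquad \chi^2(\mathcal D)=\tilde z^{\mathsf T}\mathbf K^{-1}\tilde z .$$

Fix a norm bound $B>0$ and a memory size $M$. We call $\mathcal D$ *valid* if it has at most $M$ points and $\chi(\mathcal D)\le2B$. A point $(w,z)$ is *clean* if $|z-f(w)|\le B\tau(w)/\sqrt M$. The following facts are standard consequences of kernel ridge regression.

**Lemma 1 (Posterior).** *Let $\|h\|_{\mathcal D}^2=\|h\|_{\mathcal H}^2+\sum_i h(w_i)^2/\tau(w_i)^2$.*

*(a) We have $\sigma_+(w|\mathcal D)=\max\{h(w):\|h\|_{\mathcal D}\le1\}$. In particular, additional data do not increase $\sigma_+$, and $|\sigma_+(w)-\sigma_+(w')|\le\|\phi(w)-\phi(w')\|_{\mathcal H}$.*

*(b) We have $\|m_+-m\|_{\mathcal H}\le\chi(\mathcal D)$.*

*(c) If $\|f-m\|_{\mathcal H}\le B$ and $\mathcal D$ consists of at most $M$ clean points, then $\mathcal D$ is valid and $|f-m_+|\le2B\sigma_+$ everywhere.*

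*Proof.* Write $\|h\|_{\mathcal D}^2=\langle h,\Lambda h\rangle$. The Woodbury identity gives $\sigma_+^2(w)=\langle\phi(w),\Lambda^{-1}\phi(w)\rangle$, which proves (a). Completing the square gives

$$\|h\|_{\mathcal H}^2+\sum_i\frac{(\tilde z_i-h(w_i))^2}{\tau(w_i)^2}=\chi^2(\mathcal D)+\|h-(m_+-m)\|_{\mathcal D}^2 .$$

Taking $h=m_+-m$ proves (b). In the setting of (c), the left side is at most $2B^2$ for $h=f-m$. Together with (a), this proves (c). ∎

### 3.2 Evolving Training Data

Fix $1\le p<q$ and $\kappa>0$. A sequence $w_1,\dots,w_n$ in $\mathcal W\setminus\{0\}$ is *informative* if

$$\sigma_+(w_j\,|\,w_1,\dots,w_{j-1})\ge\kappa\|w_j\|^p\qquad\text{for all }j.$$

By Lemma 1(a), every subsequence of an informative sequence is informative.

For $p>1$, the relative accuracy $\kappa\|w\|^{p-1}$ tends to zero at the origin, so compactness alone does not bound the length of such sequences. We therefore sort the points by scale. Given $r_1\in(0,1)$, put

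$$\xi=\frac{p+q}{2p}>1,\qquad r_{l+1}=r_l^{\,\xi}.$$

A point $w\neq0$ has *level* $0$ if $\|w\|>r_1$, and level $l\ge1$ if $r_{l+1}<\|w\|\le r_l$. Higher levels are closer to the reference.

**Lemma 2 (Informative sequences).**

*(a) There are $r_1\in(0,1)$ and $n_0\in\mathbb N$ such that every informative sequence with nonincreasing levels has at most $n_0$ terms.*

*(b) If $p=1$ and (3) is replaced by $\tau(w)=\sigma_{\rm n}\|w\|$, then there is $n_0$ such that every informative sequence has at most $n_0$ terms.*

The proof is given in the appendix. The constants do not depend on $M$.

## 4 Output Feedback Model Predictive Control with Finite Memory

This section introduces the controller and its update rule and then establishes the closed-loop guarantees.

### 4.1 Prediction Model

The *memory* of the controller is a pair $\mathcal I=(\mathcal D,\theta)$ consisting of a valid data set, ordered by age, and a flag $\theta\in\{0,1\}$. The prediction model is

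$$\hat f(w,v|\mathcal I)=m_+(w|\mathcal D)+2B\,\theta\,v\,\sigma_+(w|\mathcal D),\qquad v\in[-1,1].\tag{4}$$

For $\theta=0$ this is the posterior mean. For $\theta=1$ the optimizer may select any value in a band around it.

We say that $\mathcal I$ *contains* a function $g$ if for every $w$ there is $v\in[-1,1]$ with $\hat f(w,v|\mathcal I)=g(w)$.

### 4.2 MPC Optimization Problem

For a horizon $N\ge1$ and a weight $\lambda\ge1$, let

$$\begin{aligned}V(x|\mathcal I)=\min_{\hat u_i\in\mathcal U,\ |v_i|\le1}\ &\sum_{i=0}^{N-1}\ell(\hat w_i)+\lambda V_{\rm f}(\hat x_N)\\ \text{s.t. }\ &\hat x_0=x,\quad \hat w_i=(\hat x_i,\hat u_i),\quad \hat x_{i+1}=S\hat w_i+\mathbf d\,\hat f(\hat w_i,v_i|\mathcal I).\end{aligned}\tag{5}$$

**Assumption 2 (Costs).** The costs $\ell,V_{\rm f}\ge0$ vanish at the origin. There are $1\le a\le b$ and $c_0>0$ such that $\ell^{1/a}$ and $V_{\rm f}^{1/a}$ are locally Lipschitz and $\ell(w)\ge c_0\min\{1,\|w\|^b\}$. The *order* $p=b-a+1$ satisfies $p<q$.

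With $c=c_0R^{-b}$, we have $\ell(w)\ge c\|w\|^b$ on $\mathcal W$.

**Remark 1.** Positive definite quadratic costs have $a=b=2$ and $p=1$. More generally, let the costs be nonnegative, zero at the origin, locally Lipschitz, and semialgebraic, with $\ell$ bounded below by a $\mathcal K$-function of $\|w\|$. The Łojasiewicz inequality [17, Cor. 2.6.7] then gives $\|w\|^b\le C\ell(w)$ on the unit ball for some $b$ and $C$. The squared exponential kernel therefore covers all such costs.

Problem (5) always has a minimizer. As in the analysis of [3], state constraints will be satisfied through invariance. At time $k$, the controller takes any global minimizer for $(x_k,\mathcal I_k)$ and applies $u_k=\hat u_0$. The prediction error is

$$e_k=y_{k+1}-\hat f(w_k,v_0|\mathcal I_k).$$

**Rule 1 (Memory update).** Fix $\eta>0$. Step $k$ is a *failure* if

$$V(x_{k+1}|\mathcal I_k)>V(x_k|\mathcal I_k)-\tfrac12\ell(w_k).$$

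Without a failure, $\mathcal I_{k+1}=\mathcal I_k$. After a failure, one of three actions is taken.

- **Type A.** If $|e_k|>\eta\|w_k\|^p$, append $(w_k,y_{k+1})$ unless $w_k=0$. Delete the oldest points until the data set is valid, and set $\theta=0$.
- **Type B.** If $|e_k|\le\eta\|w_k\|^p$ and $\theta=0$, keep the data and set $\theta=1$.
- **Type C.** If $|e_k|\le\eta\|w_k\|^p$ and $\theta=1$, empty the data set and keep $\theta=1$.

A new point is thus never rejected because it raises the optimal cost. Without a failure, the problem solved for the test also provides the next input. The recursive Cholesky updates used in [3] remain applicable.

### 4.3 Stability

Fix $c_{\rm f}>0$, and let $\mathcal X_{\rm f}=\{x:V_{\rm f}(x)\le c_{\rm f}\}$. A function $g$ satisfies the *terminal condition* if for every $x\in\mathcal X_{\rm f}$ there is $u\in\mathcal U$ such that, with $w=(x,u)$,

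$$V_{\rm f}(Sw+\mathbf d\,g(w))\le V_{\rm f}(x)-\ell(w).\tag{6}$$

**Definition 1 (Admissible process).** The function $f$ is *admissible* if $\|f-m\|_{\mathcal H}\le B$ and $f$ satisfies the terminal condition.

The input in (6) need not be known. Since $\mathcal X_{\rm f}$ is a neighborhood of the origin, there is $d_\ell>0$ with $\ell(x,u)\ge d_\ell$ for $x\notin\mathcal X_{\rm f}$. Let $V^g$ be the value function of (5) with the fixed model $g$, and put

$$\mathcal X_N(g)=\{x\in\mathcal X:V^g(x)\le Nd_\ell+\lambda c_{\rm f}\}.$$

This is the sublevel set used by Limon et al [18] for MPC with exact knowledge of $g$. Iterating (6) gives $V^g\le\lambda V_{\rm f}$ on $\mathcal X_{\rm f}$, so $\mathcal X\cap\mathcal X_{\rm f}\subseteq\mathcal X_N(g)$.

#### 4.3.1 Nominal Decrease

The first lemma applies the argument of [18] to model (4).

**Lemma 3 (Nominal decrease).** *Let $g$ satisfy the terminal condition, let $\mathcal I$ contain $g$, and let $x\in\mathcal X_N(g)$. Every minimizer of (5) satisfies $V(\hat x_1|\mathcal I)\le V(x|\mathcal I)-\ell(\hat w_0)$.*

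*Proof.* The model can reproduce every trajectory of $g$, so $V(x|\mathcal I)\le Nd_\ell+\lambda c_{\rm f}$.

Suppose that $\hat x_i\in\mathcal X_{\rm f}$ for some $i<N$. By (6) and optimality, the remaining cost is at most $\lambda V_{\rm f}(\hat x_i)$, so $\hat x_N\in\mathcal X_{\rm f}$. If there is no such $i$, the stage costs sum to at least $Nd_\ell$, and again $\hat x_N\in\mathcal X_{\rm f}$. Shifting the solution and appending a step that satisfies (6) proves the claim. ∎

**Lemma 4 (Error margin).** *There are $L,L_V,\eta_0>0$, independent of $M$, the memory, and $f$ with $\|f-m\|_{\mathcal H}\le B$, such that for $x_k\in\mathcal X$*

$$c\|w_k\|^b\le V(x_k|\mathcal I_k)\le L_V^a\|x_k\|^a,\qquad \|x_{k+1}\|\le(1+L)\|w_k\|+\min\{|\epsilon_k|,|e_k|\}.\tag{7}$$

*If the minimizer at time $k$ satisfies*

$$V(\hat x_1|\mathcal I_k)\le V(x_k|\mathcal I_k)-\tfrac34\ell(w_k)\tag{8}$$

*and $|e_k|\le\eta_0\|w_k\|^p$, then step $k$ is not a failure.*

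*Proof.* By Lemma 1, the functions $f$ and $\hat f(\cdot,v|\mathcal I)$ vanish at zero. On every bounded set they have the common Lipschitz constant $\operatorname{Lip}(m)+4B\operatorname{Lip}(\phi)$. Its value $L$ on $\mathcal W$ gives the second part of (7).

Predictions over $N$ steps that start in the ball of radius $(1+L)R+1$ are therefore uniformly bounded and uniformly Lipschitz in the initial state. The $a$-th root of the cost is the $a$-norm of the vector with entries $\ell(\hat w_i)^{1/a}$ and $(\lambda V_{\rm f}(\hat x_N))^{1/a}$. Hence this root, and its minimum $V^{1/a}$, have a common Lipschitz constant $L_V$ on that ball. Since $V(0|\mathcal I)=0$ and $V(x_k|\mathcal I_k)\ge\ell(w_k)$, the first part of (7) follows.

Put $\eta_0=\min\{R^{-p},\,c/(4aL_V^a)\}$. If $w_k=0$, the hypothesis gives $x_{k+1}=0$, and there is no failure. Otherwise, abbreviate $V=V(x_k|\mathcal I_k)$ and $\ell=\ell(w_k)$. Concavity and (7) give

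$$(V-\tfrac12\ell)^{1/a}-(V-\tfrac34\ell)^{1/a}\ge\frac{\ell}{4a}V^{1/a-1}\ge\frac{c}{4a}L_V^{1-a}\|w_k\|^p\ge L_V|e_k| .$$

Both $\hat x_1$ and $x_{k+1}=\hat x_1+\mathbf d e_k$ lie in the above ball. Consequently,

$$V(x_{k+1}|\mathcal I_k)^{1/a}\le(V-\tfrac34\ell)^{1/a}+L_V|e_k|\le(V-\tfrac12\ell)^{1/a}.\qquad∎$$

#### 4.3.2 Robust Stability

We now state the main result. Let

$$\delta_k=\min\{|\epsilon_k|,|e_k|\}.$$

**Theorem 1 (ISS with respect to the noise).** *Let Assumptions 1 and 2 hold, let $B>0$ be arbitrary, and let $0<\eta\le\eta_0$. There is $M_0$ such that for every $M\ge M_0$ there are $\beta\in\mathcal{KL}$, $\gamma\in\mathcal K$, and $\bar r,\mu>0$ with the following property.*

*Let $f$ be admissible, and let (1) be controlled by (5) and Rule 1. Suppose that one of these conditions holds.*

*(i) Local operation: $\|x_0\|\le\bar r$ and $\delta_k\le\mu$ for all $k$.*

*(ii) Small prediction errors: $m$ satisfies the terminal condition, $\mathcal I_0=(\emptyset,0)$, and $|e_k|\le\mu$ for all $k$. Moreover, $x_0\in\Omega=\{x:V^m(x)\le\bar V\}\subseteq\mathcal X$ for some $\bar V\le Nd_\ell+\lambda c_{\rm f}$.*

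*(iii) Invariant operating region: $x_0\in\mathcal X=\mathcal X_N(f)$, and $Sw+\mathbf d(f(w)+\epsilon_k)\in\mathcal X$ for all $w\in\mathcal W$ and all $k$.*

*Then $(x_k,u_k)\in\mathcal X\times\mathcal U$ for all $k$, and*

$$\|x_k\|\le\beta(\|x_s\|,k-s)+\gamma\Big(\max_{s\le j<k}\delta_j\Big)\qquad\text{for all }0\le s\le k.\tag{9}$$

*The initial memory is arbitrary in cases (i) and (iii).*

*Proof.* Call step $k$ *regular* if $x_k\in\mathcal X$ and, in case it is a failure, also $x_k\in\mathcal X_N(f)$. We first prove (9) whenever steps $s,\dots,k-1$ are regular. Afterwards, we verify regularity in the three cases.

Choose $0<c_*\le B/\sqrt M$ such that $c_*\tau(w)\le\frac\eta2\|w\|^p$ on $\mathcal W$. A regular step is *calm* if $\delta_k\le c_*\tau(w_k)$. In Steps 1–4 we consider a run of consecutive calm steps that begins at time $s$ with an arbitrary memory.

*Step 1: Growth across failures.* In a calm step $\delta_k\le\|w_k\|$, so $\|x_{k+1}\|\le(2+L)\|w_k\|$. Put

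$$\Gamma(r)=C_\Gamma\max\{r,r^{a/b}\},\qquad C_\Gamma=\max\{1,(2+L)(L_V^a/c)^{1/b}\}.$$

Let $j\le i$ belong to the run, with at most $n$ failures among steps $j,\dots,i-1$. Then

$$\max\{\|w_i\|,\|x_{i+1}\|\}\le\Gamma^{n+1}(\|x_j\|).\tag{10}$$

For $n=0$, the memory is constant and the value function does not increase, so (10) follows from (7). The general case follows by cutting the interval after each failure.

Among any three successive failures, one has type A. Indeed, two successive failures of the other types leave the memory $(\emptyset,1)$. This memory contains $f$ by Lemma 1(c). By Lemmas 3 and 4, the next failure has type A. Hence an interval with $n$ failures of type A has at most $3n+2$ failures.

*Step 2: The data become clean and informative.* At a type A failure, $|e_k|>\eta\|w_k\|^p\ge\delta_k$. Therefore

$$|\epsilon_k|=\delta_k\le c_*\tau(w_k).$$

Also $w_k\ne0$, because $w_k=0$ would imply $e_k=\epsilon_k$. So every such failure appends a clean point.

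After $M$ failures of type A, only points from the current run are stored. From then on, Lemma 1(c) shows that the misfit test deletes nothing and that $(\mathcal D_k,1)$ contains $f$. Lemmas 3 and 4 then exclude type C. Thus a point is deleted only when the size would exceed $M$.

Let $k_1<k_2<\cdots$ be the type A failures after the first $M$. At each of these times,

$$\eta\|w_k\|^p<|e_k|\le|\epsilon_k|+4B\sigma_+(w_k|\mathcal D_k)\le\tfrac\eta2\|w_k\|^p+4B\sigma_+(w_k|\mathcal D_k).$$

At time $k_j$, all points $w_{k_i}$ with $j-M\le i<j$ are still stored. Consequently, any $M+1$ consecutive terms of $(w_{k_j})$ form an informative sequence with $\kappa=\eta/(8B)$. Take $r_1$ and $n_0$ from Lemma 2(a) for this $\kappa$.

*Step 3: Each turnover of the memory raises the level.* Let $l_j$ be the level of $w_{k_j}$. Choose an integer $\Delta\ge1$ such that

$$C_\Gamma^4\,r_1^{\,\xi^\Delta(a/b)^4-1}\le1 .$$

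Step 1 gives $\|w_{k_{j+1}}\|\le\Gamma^4(\|w_{k_j}\|)$. If $l_j=l>\Delta$, then

$$\|w_{k_{j+1}}\|\le C_\Gamma^4\,r_l^{(a/b)^4}=C_\Gamma^4\,r_{l-\Delta}^{\,\xi^\Delta(a/b)^4}\le r_{l-\Delta}.$$

Since levels are nonnegative, we obtain $l_{j+1}\ge l_j-\Delta$ in all cases. Define

$$M_0=n_0(2n_0\Delta+1).$$

This number does not depend on $M$. We claim that, for $M\ge M_0$,

$$l_{j+M}\ge l_j+1\qquad\text{whenever }k_{j+M}\text{ exists}.\tag{11}$$

Start at any index $i$ in the block $j,\dots,j+M$, and follow the successive strict record minima of the level within the block. They form an informative subsequence with decreasing levels, so there are at most $n_0$ of them. Each record lies at most $\Delta$ below the preceding one. Hence

$$l_{i'}\ge l_i-n_0\Delta\qquad\text{for }j\le i\le i'\le j+M.$$

If $l_{j+M}\le l_j$, all levels in the block therefore lie in $[l_j-n_0\Delta,\ l_j+n_0\Delta]$. By Lemma 2(a), each level occurs at most $n_0$ times in the block. This gives $M+1\le M_0$, a contradiction. Thus (11) holds.

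*Step 4: A $\mathcal{KL}$ estimate for calm runs.* By (11), the regressor norms at the times $k_1,k_{1+M},k_{1+2M},\dots$ decrease. Every step of the run is separated from $s$, or from the latest of these times, by at most $M$ failures of type A. Apply (10) once up to $k_1$ and once after the latest such time. This gives

$$\|x_{i+1}\|\le\alpha(\|x_s\|),\qquad\alpha=\Gamma^{6M+6},\tag{12}$$

for every step $i$ of the run.

Next, fix $r>0$, and let $l(r)$ be the level of a point of norm $r$. Suppose that $\|x_i\|\ge r$ at all steps of a run. By (11), the run has at most $M(l(r)+2)$ failures of type A, and hence at most

$$3M(l(r)+2)+2\tag{13}$$

failures. Between failures, the value function starts at no more than $(L_VR)^a$ and decreases by at least $cr^b/2$ per step. The length of the run is therefore bounded by a number $n_r$ that does not depend on $f$ or on the initial memory. Any longer run contains a state of norm less than $r$. By (12), all later states of that run have norm at most $\alpha(r)$.

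Let $\omega(n)$ be the supremum of the final state norm over all admissible $f$ and all calm runs with at least $\max\{n,1\}$ steps. It is at most $\alpha(R)$, is nonincreasing, and tends to zero. Thus

$$\beta(r,n)=\sqrt{\alpha(r)\,\omega(n)}+2^{-n}r$$

is a $\mathcal{KL}$-function. It satisfies $\|x_k\|\le\beta(\|x_s\|,k-s)$ whenever steps $s,\dots,k-1$ are calm, including the case $k=s$.

*Step 5: Arbitrary regular steps.* If step $j$ is regular but not calm, then $\tau(w_j)<\delta_j/c_*$. By (7),

$$\|x_{j+1}\|\le\gamma_0(\delta_j),\qquad\gamma_0(r)=(1+L)\Big(\frac r{c_*\sigma_{\rm n}}\Big)^{1/q}+r.$$

Apply Step 4 after the last such step, or from $s$ if there is none. We obtain

$$\|x_k\|\le\max\Big\{\beta(\|x_s\|,k-s),\ \max_{s\le j<k}\beta\big(\gamma_0(\delta_j),k-1-j\big)\Big\}.\tag{14}$$

This implies (9) with $\gamma(r)=\beta(\gamma_0(r),0)$.

*Step 6: Regularity and constraint satisfaction.* Let the closed ball of radius $r_{\rm f}>0$ about the origin lie in $\mathcal X\cap\mathcal X_{\rm f}$. Choose $\bar r,\mu>0$ with

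$$\beta(\bar r,0)+\gamma(\mu)\le r_{\rm f},\qquad\mu\le\eta\bar r^{\,p}.$$

In case (i), induction with (9) shows that all states remain in this ball. All steps are therefore regular.

In case (ii), $V^m$ does not increase before the first failure, so the state stays in $\Omega\subseteq\mathcal X_N(m)$. If a first failure occurs at time $k$, Lemma 3 with $g=m$ and Lemma 4 give $\eta\|w_k\|^p<|e_k|\le\mu$. Hence $\|x_k\|\le\bar r$, and case (i) applies from that time on. Again all steps are regular.

In case (iii), all states lie in $\mathcal X=\mathcal X_N(f)$ by assumption. ∎

**Remark 2 (Relation to [3]).** Since $\delta_k\le|e_k|$, case (ii) includes ISS with respect to the prediction error on a cost sublevel set. Since $\delta_k\le|\epsilon_k|$, all three cases also give convergence to the reference whenever the noise fades.

In cases (i) and (ii), failures occur only in $\mathcal X\cap\mathcal X_{\rm f}$. If initially $\theta=0$ and all posterior means satisfy the terminal condition, Lemmas 3 and 4 show that $\theta$ remains zero. The controller then predicts with the posterior mean throughout, as in [3].

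**Remark 3 (Horizon).** Suppose that the noise-free process can be steered from every point of $\mathcal X$ into $\mathcal X_{\rm f}$. By (6), it can then be steered into the interior of $\mathcal X_{\rm f}$. By continuity and compactness, finitely many input sequences suffice for this. Thus $V^f$ is bounded on $\mathcal X$ uniformly for large $N$, and $\mathcal X_N(f)=\mathcal X$ for all sufficiently long horizons.

**Remark 4 (Misspecification, drift, and number of updates).** The controller does not depend on how the output is split into $f$ and $\epsilon$. A process outside $m+\mathcal H$ is covered by including its distance from an admissible function in $\epsilon$.

Likewise, let the process function $f_k$ vary with time. Suppose that each $f_k$ is admissible, that the state stays in $\mathcal X=\mathcal X_N(f_k)$, and that $|f_{k+1}-f_k|\le\Delta_f$ on $\mathcal W$. Applying (14) with $f=f_{k-n}$ gives

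$$\|x_k\|\le\beta(R,n)+\gamma\big(\sup_j|\epsilon_j|+n\Delta_f\big)\qquad\text{for all }n\le k.$$

For a fixed noise-free process as in Theorem 1, (13) shows that only $O(\log\log(1/r))$ memory updates occur before $\|x_k\|$ first falls below $r$.

For quadratic costs, the estimate takes a linear form.

**Corollary 1 (Exponential ISS).** *Let Assumptions 1 and 2 hold with $a=b$, and use $\tau(w)=\sigma_{\rm n}\|w\|$.*

*(a) Theorem 1 holds, and there are $C>0$ and $\rho\in(0,1)$ such that in its three cases*

$$\|x_k\|\le C\max\Big\{\rho^{k-s}\|x_s\|,\ \max_{s\le j<k}\rho^{k-1-j}\delta_j\Big\}.$$

*(b) Let $V_{\rm f}=0$ and $\ell(w)\ge c_0\|w\|^a$ for all $w$. Replace the terminal condition in Definition 1 by the following requirement: from each $x\in\mathcal X$, some input sequence in $\mathcal U$ gives the noise-free process a total stage cost of at most $\bar c\|x\|^a$. Then (a) holds in cases (i) and (iii), with $\mathcal X_N(f)$ replaced by $\mathcal X$, for every $N$ above a bound that depends only on $a$, $c_0$, $\bar c$, and $\mathcal X$.*

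*Proof.* (a) Steps 1 and 2 above are unchanged. Take $M_0=n_0$ from Lemma 2(b). An informative block of $M+1$ points is then impossible. Hence a calm run has at most $2M$ failures of type A and at most $6M+2$ failures in total.

By (7), every step that is not a failure multiplies the value function by at most $\rho^a=1-c/(2L_V^a)$. Cutting the run after each failure gives

$$\|x_k\|\le(C_\Gamma/\rho)^{6M+3}\rho^{k-s}\|x_s\|.$$

Steps 5 and 6 now apply with a linear function $\gamma_0$.

(b) It suffices to replace Lemma 3 by showing (8) for $x\in\mathcal X$ and a memory that contains $f$. In this situation $V(x|\mathcal I)\le\bar c\|x\|^a$. Hence some $i\in\{1,\dots,N-1\}$ satisfies

$$c_0\|\hat x_i\|^a\le\bar c\|x\|^a/(N-1).$$

For large $N$, this implies $\hat x_i\in\mathcal X$. As in the standard argument for MPC without terminal cost [19], follow the optimal prediction from $\hat x_1$ to $\hat x_i$ and continue with the assumed input sequence. This gives

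$$V(\hat x_1|\mathcal I)\le V(x|\mathcal I)-\Big(1-\frac{\bar c^{\,2}}{c_0^2(N-1)}\Big)\ell(\hat w_0),$$

which implies (8) once $N-1\ge4\bar c^{\,2}/c_0^2$. ∎

Part (b) gives exponential stability on an invariant region, as in [6]. It uses a positive definite stage cost, but needs neither an accurate initial model nor noise-free data.

#### 4.3.3 Required Smoothness

By Proposition 1, Theorem 1 applies to Matérn kernels with $\nu>p$. The next result shows that this restriction is not caused by our controller. As in the impossibility results of Xie and Guo [20], the process is constructed along the closed-loop trajectory.

**Theorem 2 (Smoothness threshold).** *Let $p\ge1$, $0<\nu<p$, and $B>0$. Let $x_k=y_k$ and $\mathcal X=\mathcal U=[-1,1]$, and let $\mathsf k$ be the Matérn kernel of smoothness $\nu$, conditioned as in (2). Take $\ell(w)=\|w\|^p$, so that $a=1$ and $b=p$.*

*There are Lipschitz functions $m$ and $V_{\rm f}\ge0$ that vanish at zero, and constants $c_{\rm f},r_*>0$, with the following property. For every deterministic causal controller and every $r>0$, there are an admissible $f$ and an initial value $0<y_0<r$ for which the noise-free output reaches $r_*$.*

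*In particular, no such controller, even with unlimited memory, satisfies (9) near the origin uniformly over the admissible processes.*

*Proof.* We construct chains of intervals along which the output grows independently of the input. At the end of each chain, a small unknown term can send the output to the start of the next one.

*Step 1: The chains.* Choose an integer $G\ge1$ and positive integers $n_1<n_2<\cdots$ such that $n_j-j$ is constant modulo $G$ and

$$n_{j+G}-G\le p\,n_j,\qquad\sum_j2^{\nu n_{j+1}-n_{j+G}}<\infty.\tag{15}$$

For $\nu<1$, take $G=1$ and $n_j=j$. For $\nu\ge1$, choose $G$ and $\vartheta>1$ with $\nu<\vartheta^{G-1}<\vartheta^G<p$. Then take $n_j=G\lceil\vartheta^j\rceil+j$ and discard finitely many initial terms.

The chains $\mathcal C_j=\{n_j,n_j+G,\dots,n_{j+G}-G\}$ are pairwise disjoint. For $n$ in a chain, let $\mathcal Z_n=[\frac78 2^{-n},\frac98 2^{-n}]$. Let $\mathcal Z$ be the compact set consisting of these intervals and the origin.

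Put $T(0)=A(0)=0$. For $y\in\mathcal Z_n$ with $n\in\mathcal C_j$, define

$$T(y)=\begin{cases}2^{G-n},&n>n_j,\\0,&n=n_j,\end{cases}\qquad\qquad A(y)=4^p\sum_{n'\in\mathcal C_j,\ n'\le n}2^{-pn'} .$$

By (15), $A(y)\le2\cdot4^p2^{-pn_j}\le2\cdot4^p2^{-n}$. Both functions are constant on $\mathcal Z_n$ and of size $O(2^{-n})$ there. The distance from $\mathcal Z_n$ to any smaller interval is at least $\frac5{16}2^{-n}$. Hence $T$ and $A$ are Lipschitz on $\mathcal Z$. Extend them to $\mathbb R$ with a common Lipschitz constant $L_0\ge1$ and with $A\ge0$.

Let $\zeta(y)=\operatorname{dist}(y,\mathcal Z)$, and let $L_\ell$ be a Lipschitz constant of $\ell$ on $[-1,1]^2$. Define

$$m(y,u)=T(y)+\max\{-L_0\zeta(y),\min\{u,L_0\zeta(y)\}\},$$

$$V_{\rm f}(y)=A(y)+\big(L_0+L_\ell(1+L_0)\big)\zeta(y).$$

The function $V_{\rm f}$ is positive definite and radially unbounded. Choose $c_{\rm f}$ so small that $\mathcal X_{\rm f}\subseteq[-1/L_0,1/L_0]$.

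*Step 2: The terminal condition.* Let $f=m+\sum_jh_j$ be a finite sum, where $h_j$ is supported in a disc of radius $2^{-n_j}/8$ whose center has first coordinate $2^{-n_j}$. We verify (6) for $y\in\mathcal X_{\rm f}$.

For $y=0$, take $u=0$. For $y\in\mathcal Z_n$, at least one of the inputs $0$ and $2^{-n}$ avoids all discs. With this input, $f(y,u)=T(y)\in\mathcal Z$ and

$$V_{\rm f}(y)-V_{\rm f}(T(y))=4^p2^{-pn}\ge\ell(y,u).$$

For $y\notin\mathcal Z$, let $y'$ be a nearest point of $\mathcal Z$, and take $u=T(y')-T(y)$. Then $|u|\le L_0\zeta(y)\le1$ and $f(y,u)=T(y')$. The definitions give $V_{\rm f}(T(y'))+\ell(y',0)\le A(y')$. Therefore

$$V_{\rm f}(T(y'))+\ell(y,u)\le A(y')+L_\ell(1+L_0)\zeta(y)\le V_{\rm f}(y).$$

*Step 3: The escaping trajectory.* The space $\mathcal H$ consists of the functions in the Sobolev space $H^{\nu+1}(\mathbb R^2)$ that vanish at zero, with an equivalent norm [21, Cor. 10.13]. By scaling a fixed smooth bump, we obtain bumps of radius $t\le1$ and central value $z$ whose norm is at most $C|z|t^{-\nu}$, provided that their support excludes the origin. By (15), we can choose $j_0$ with

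$$C\sum_{j\ge j_0}2^{G-n_{j+G}}\big(8\cdot2^{n_{j+1}}\big)^\nu\le B.$$

Put $r_*=2^{-n_{j_0}}$, and start at $y_0=2^{-n_J}$ for any $J>j_0$. Whenever the output equals $2^{-n_{j+1}}$ with $j\ge j_0$, let $u$ be the input chosen by the controller. Place a bump at $(2^{-n_{j+1}},u)$ with radius $2^{-n_{j+1}}/8$ and central value $2^{G-n_{j+G}}$.

The next output is the center of the smallest interval of chain $j$. Regardless of the inputs, the output then moves along this chain to $2^{-n_j}$. No interval is visited twice, so later bumps do not alter earlier transitions. The resulting function $f$ is admissible and produces a trajectory that reaches $r_*$. Since $J$ is arbitrary, the claim follows. ∎

## 5 Examples

Both examples are analytic. They use $x_k=y_k$ and the squared exponential kernel $\mathsf k_0(w,w')=e^{-\|w-w'\|^2/2}$. The functions $y^iu^je^{-\|w\|^2/2}/\sqrt{i!\,j!}$ are orthonormal in its Hilbert space.

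### 5.1 Rejection of All Data Points

Let

$$f(y,u)=(2y+u)e^{-\|w\|^2/2},\qquad m=0,\qquad\ell=y^2+u^2,\qquad V_{\rm f}=5y^2,$$

with $\mathcal X=\mathcal X_{\rm f}=[-2,2]$ and $\mathcal U=[-4,4]$.

Start the scheme of [3] with an empty data set and no noise. Its optimal input is zero, and its optimal cost is $y_k^2$. If $y_k\ne0$, adding the observed point makes the posterior mean at $(y_k,0)$ nonzero. Every input sequence then costs more than $y_k^2$, so the point is rejected. The closed loop therefore remains

$$y_{k+1}=2y_ke^{-y_k^2/2}.$$

This does not converge to zero from any $y_0\ne0$, because $|y_{k+1}|>|y_k|$ for $0<|y_k|<1$. ISS with respect to the prediction error does not exclude this behavior, since that error persists.

On the other hand, $\|f\|_{\mathcal H}=\sqrt5$, and $u=-2y$ satisfies (6). Moreover, $|f|\le\sqrt{5/e}<3/2$, so $\mathcal X$ is invariant for $|\epsilon_k|\le1/2$. Take $B=3$, and choose $\tau$, $\eta$, and $M$ as in Corollary 1(a). Rule 1 then gives exponential ISS with respect to the noise on all of $\mathcal X$, for any horizon.

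### 5.2 A Linearization That Is Not Stabilizable

Let

$$f(y,u)=y+\vartheta u^3e^{-\|w\|^2/2},\qquad1\le|\vartheta|\le2,$$

where the sign of $\vartheta$ is unknown. Choose $m=y$, $B=5$, $\ell=\|w\|^4$, $V_{\rm f}=11y^2$, and $\mathcal X=\mathcal X_{\rm f}=\mathcal U=[-1,1]$. Then $a=2$, $b=4$, and $p=3$.

The input $u=-\operatorname{sign}(\vartheta)y$ gives $f=(1-t)y$ with $t=|\vartheta|y^2e^{-y^2}\in[y^2/e,1]$. The terminal cost thus decreases by at least $11y^4/e\ge4y^4=\ell$. Since $\|f-m\|_{\mathcal H}\le2\sqrt6<B$, the process is admissible. Theorem 1(i), with $q=4$, gives local ISS with respect to the noise from a data set of fixed size.

## 6 Conclusion

For smooth kernels and costs of finite order, a GP-based predictive controller with finitely many stored points can be made regionally ISS with respect to the noise alone. The initial model error affects the memory size, the comparison functions, and the guaranteed region, but it leaves no residual offset. For Matérn kernels, the smoothness must reach the order of the costs for such a result to hold in general, and any higher smoothness suffices.

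The analysis requires a known equilibrium, a known norm bound, and global solutions of a nonconvex problem. Its bounds on the memory size and the overshoot are conservative and have not been evaluated numerically. Sharper bounds, suboptimal solutions, and the case $\nu=p$ remain open.
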